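# Score-Based Generative Models See the Score Error Through the Denoiser's Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pidstrigach used Girsanov's theorem to show that a score-based generative model with an inexact score can have an output law equivalent to the data distribution. That argument needs the squared score error to be integrable in time. We prove that, for every compactly supported data distribution, the squared error may first be weighted by $\varphi(J_t)$, where $J_t$ is the Jacobian of the exact denoiser. Among concave weights, this is valid if and only if $\int_0^1 dj/\varphi(j)<\infty$. The weighted error also bounds the Hellinger distance to the data, with a constant independent of the data and the dimension. On a manifold, errors of size $o(1/t)$ preserve equivalence when their tangential and normal sizes satisfy $\int_0(\eta_\parallel^2+t\,\eta_\perp^2)\,dt<\infty$. Both terms of this condition are sharp on the circle.

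## 1 Introduction

A score-based generative model (SGM) [1] adds noise to a target measure $\mu$ and removes it by simulating a reverse SDE. The target may be a population distribution or the empirical measure of a training set. Throughout, $\mu$ has compact support $\mathcal M\subset\mathbb R^d$, and $p_t$ is the density of $\mu*\mathcal N(0,t\,\mathrm{Id})$.

The sampler starts from a law $\mu_{\rm prior}$ in place of $p_T$, and uses a field $s(x,t)$ in place of the score. We write
$$e(x,t)=s(x,t)-\nabla\log p_t(x).$$
Its state at noise level $t$ is $Y_t$, and $\mu_{\rm sample}$ is the law of $\lim_{t\downarrow0}Y_t$ when this limit exists.

Pidstrigach [2] proved that $\mu_{\rm sample}$ and $\mu$ are *equivalent*, meaning that they have the same null sets, under an assumption on the Girsanov weights such as Novikov's condition. His proof compares the laws of entire trajectories, as do the standard total variation bounds [3]. It therefore requires $\int_0^T|e(Y_t,t)|^2dt<\infty$. This already fails for $|e|\asymp t^{-1/2}$, which corresponds to a fixed error in the predicted noise.

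Later work allows larger errors. Li, Shen, Hsieh and He [4] identify $o(1/t)$ as the score accuracy at which a density concentrates on a manifold. Alieva, Iyer, Novikov and Ryzhik [5] show that the sampler converges to a point of a $C^2$ manifold under a relative score error below $1/2$. These results locate the samples but do not give equivalence. The closest result is that of Liao [6], who obtains equivalence for *finite* data sets under a condition that includes all errors of size $o(1/t)$. For a finite set, however, equivalence is the same as equality of supports.

Path comparisons have also been refined in other ways. Giapitzakis, Moitra, Risteski and Rohatgi [7] improve the dependence on $T$ under a Poincaré inequality, for errors bounded in $L^2(p_t)$. Khelifa, Turner and Venkataramanan [8] study components of the error that leave the marginals unchanged.

We ask how much of the error must be controlled to obtain equivalence for arbitrary data. The answer involves the Jacobian $J_t=\mathrm{Id}+t\nabla^2\log p_t$ of the exact denoiser.

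> **Main result.** In the criterion for equivalence, and in the bound on the distance to the data, the Girsanov energy can be replaced by
> $$\mathcal E_T=\int_0^T\langle e,\varphi(J_t)e\rangle(Y_t)\,dt .$$
> Here $\varphi\le1$ is a concave weight. The replacement is valid for all data distributions exactly when $\int_0^1dj/\varphi(j)<\infty$.

The choice $\varphi\equiv1$ is Girsanov's criterion. A weight that vanishes at zero discounts the directions that the denoiser contracts. Applied to a training set, the result controls how often each example is reproduced.

**Corollary 1.** *Let $\mu$ be uniform on $N$ distinct points, let $\mu_{\rm prior}=p_T$, and suppose $t\,e(Y_t,t)\to0$ almost surely. Take $\varphi(j)=j(1+\frac12\log\frac1j)^2$ for $j\le1$, and $\varphi(j)=1$ otherwise. If $\mathbb E\mathcal E_T<\infty$, the output is almost surely a training point, and the probabilities $q_i$ of the training points satisfy*
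$$\sum_{i=1}^N\big(\sqrt{q_i}-N^{-1/2}\big)^2\le338\,\mathbb E\mathcal E_T .$$

The memorization statement is known from [6]. The estimate, which does not depend on $N$, $d$ or the spacing of the points, follows from Theorem 1 below.

Sections 2 and 3 define the sampler and the weights. Section 4 states the general theorem and its converse, and Section 5 gives the sharp thresholds on manifolds. The appendices contain all proofs.

## 2 The forward and reverse SDEs

The forward process is $X_t=X_0+W_t$, with $X_0\sim\mu$ and $W$ an independent Brownian motion. The Ornstein–Uhlenbeck process and other scalar noise schedules reduce to this one by a deterministic change of time and scale. The sampler solves
$$d\tilde Y_\tau=s(\tilde Y_\tau,T-\tau)\,d\tau+dB_\tau,\qquad \tilde Y_0\sim\mu_{\rm prior},\tag{1}$$
and we set $Y_t=\tilde Y_{T-t}$. The prior is arbitrary.

**Assumption 1.** The field $s$ is measurable and locally bounded on $\mathbb R^d\times(0,T]$, and (1) has a weak solution on $[0,T)$.

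This assumption is in force throughout. By Girsanov's theorem with localization [9, Chapter 7], $Y_t$ has an almost everywhere positive density $q_t$ for $0<t<T$. Define
$$d\mathbb P^{(t)}=(p_t/q_t)(Y_t)\,d\mathbb P .$$
This measure is equivalent to $\mathbb P$. Under it, the remaining trajectory is the sampler *restarted from $p_t$ at level $t$*.

## 3 Weighting the score error

The exact denoiser and its Jacobian are
$$D_t(x)=\mathbb E[X_0\mid X_t=x]=x+t\nabla\log p_t(x),\qquad J_t(x)=\nabla D_t(x)=\frac{\operatorname{Cov}(X_0\mid X_t=x)}{t}.$$

A **weight** is a concave nondecreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(1)=1$. It acts on the positive semidefinite matrix $J_t$ through its eigenvalues. Put
$$I_\varphi=\int_0^1\frac{dj}{\varphi(j)} .$$
Examples with $I_\varphi<\infty$, given on $[0,1]$, are $j^\alpha$ for $0\le\alpha<1$ and $j(1+\frac1p\log\frac1j)^p$ for $p>1$. The latter has $I_\varphi=p/(p-1)$.

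The weighted energy below level $t$ and the direct displacement caused by the error are
$$\mathcal E_t=\int_0^t\big\langle e(Y_{t'},t'),\varphi(J_{t'}(Y_{t'}))\,e(Y_{t'},t')\big\rangle\,dt',\qquad r_t=t\int_t^T\frac{e(Y_{t'},t')}{t'}\,dt' .$$
The second integral, with $|e|$ in place of $e$, appears in [6]. We have $r_t\to0$ whenever $t\,e(Y_t,t)\to0$. By Cauchy–Schwarz, this also holds whenever the Girsanov energy is finite.

We use the Hellinger distance $d_H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. It satisfies $|\nu(E)-\nu'(E)|\le d_H(\nu,\nu')$.

## 4 How the two approximations affect the samples

### 4.1 A sufficient condition

**Theorem 1.** *Let $\varphi$ be a weight with $I_\varphi<\infty$.*

*(i) Almost surely on $\{\mathcal E_T<\infty\}$, both $D_t(Y_t)$ and $Y_t-r_t$ converge to a point $Y_*\in\mathcal M$. For every $\mu$-null set $E$, we have $\mathbb P(\mathcal E_T<\infty,\ Y_*\in E)=0$.*

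*Suppose now that $\mathcal E_T<\infty$ almost surely, and let $\nu$ be the law of $Y_*$. Thus $\nu=\mu_{\rm sample}$ if $r_t\to0$ almost surely.*

*(ii) We have*
$$d_H(\nu,\mu)\le d_H(\mu_{\rm prior},p_T)+13\sqrt{I_\varphi\,\mathbb E\mathcal E_T}.$$

*(iii) The measures $\nu$ and $\mu$ are equivalent if*
$$\mathbb P^{(t)}(\mathcal E_t\ge\varepsilon)\to0\quad\text{as }t\downarrow0,\ \text{for every }\varepsilon>0.\tag{2}$$

In particular, $\mu_{\rm sample}$ exists and is equivalent to $\mu$ when
$$t\sup_x|e(x,t)|\to0\qquad\text{and}\qquad\int_0^T\sup_x\langle e,\varphi(J_t)e\rangle(x)\,dt<\infty.\tag{3}$$

In our setting, the case $\varphi\equiv1$ covers everything that follows from equivalence of path laws, which is the route taken in [2]. Indeed, if $Y$ and $X$ have equivalent path laws, the Girsanov energy is almost surely finite along both [9, Chapter 7]. Switching off the error when its energy reaches $\varepsilon$, and using Girsanov's theorem and Pinsker's inequality, gives
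$$\mathbb P^{(t)}(\mathcal E_t\ge\varepsilon)\le\mathbb P\Big(\int_0^t|e(X_{t'},t')|^2dt'\ge\varepsilon\Big)+\tfrac12\sqrt\varepsilon .$$
The left side is nonincreasing in $\varepsilon$, so (2) follows.

### 4.2 The condition on the weight is necessary

The Fisher information of the posterior with respect to $x$ is $J_t(x)/t$. This suggests the weight $\min(j,1)$, but that weight is too small.

**Theorem 2.** *Let $\varphi$ be a weight with $I_\varphi=\infty$, and let $\gamma>0$. Take $d=T=1$. There are a compactly supported $\mu$ without atoms and an error satisfying (3), with integral at most $\gamma$, such that the sampler started from $p_1$ converges almost surely and $\mu_{\rm sample}$ is concentrated on a countable set. In particular, $\mu_{\rm sample}\perp\mu$.*

## 5 Tangential and normal errors under the manifold hypothesis

Let $\mathcal M$ be a compact $C^2$ submanifold without boundary, and fix a finite $\rho>0$ no larger than its reach. Assume that $\mu$ is doubling:
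$$\mu(B(y,2r))\le C\mu(B(y,r))\qquad(y\in\mathcal M,\ r>0).$$
This holds if $\mu$ has a density on $\mathcal M$ that is bounded above and away from zero.

In the tube $\{\operatorname{dist}(x,\mathcal M)\le\rho/2\}$, split $e=e^\parallel+e^\perp$ into its tangential and normal parts at the point of $\mathcal M$ nearest to $x$. In normal directions the quadratic form of $J_t$ is $O(t)$, so Theorem 1 discounts squared normal errors by a factor $t$, up to logarithms. The next result removes the logarithms and shows that no further gain is possible in general.

**Theorem 3.**

*(i) Suppose $t\sup_x|e(x,t)|\to0$, and that $|e^\parallel|\le\eta_\parallel(t)$ and $|e^\perp|\le\eta_\perp(t)$ in the tube. If*
$$\int_0^T\big(\eta_\parallel(t)^2+t\,\eta_\perp(t)^2\big)\,dt<\infty,\tag{4}$$
*then $Y_t$ converges almost surely and $\mu_{\rm sample}$ is equivalent to $\mu$.*

*(ii) Let $\mu$ be uniform on the unit circle in $\mathbb R^2$, and let $T=1$. Let $\omega:(0,1]\to(0,1]$ be nondecreasing, with $\omega(0+)=0$ and $\int_0^1\omega(t)^2\,dt/t=\infty$. There is a purely tangential error with $|e|\le\omega(t)/\sqrt t$, and a purely normal error with $|e|\le\omega(t)/t$, for each of which $Y_t$ converges almost surely to a point of the circle and $\mu_{\rm sample}\perp\mu$.*

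For example, normal errors of size $t^{-1}\log^{-p}(1/t)$ preserve equivalence when $p>1/2$, and can destroy it when $p=1/2$. Girsanov's criterion stops at $t^{-1/2}$. Part (ii) also shows that the condition $|e|=o(1/t)$, which suffices for finite data sets [6], does not suffice on manifolds, even for normal errors.

## 6 Conclusion

The output law of an SGM is controlled by the score error weighted by the denoiser's Jacobian, and we have determined exactly which concave weights are allowed. The energy is measured along the sampler's own trajectories, so the results are not guarantees in terms of the training loss alone. We have not treated time discretization, unbounded supports, or the critically damped and nonlinear forward processes allowed in [2].

## Appendix A. Stochastic prerequisites

The four lemmas in this appendix are proved in Appendix B.3.

### A.1 Localization coordinates

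We use the known description of the reverse SDE as stochastic localization [10, 11], which is also used in [6]. For $u>0$ and $c\in\mathbb R^d$, define the probability measure
$$\mu_{u,c}(dx)=Z(u,c)^{-1}\exp(c\cdot x-u|x|^2/2)\,\mu(dx),$$
with mean $a(u,c)$ and covariance $A(u,c)$. For $t=1/u$, this is the law of $X_0$ given $X_t=c/u$. Hence $D_t=a$ and $J_t=uA$.

Put $u_0=1/T$, $c_u=uY_{1/u}$ and $\delta_u=t\,e(Y_t,t)$. Write $\mu_u,a_u,A_u$ for the values at $(u,c_u)$. A time change turns (1) into
$$dc_u=(a_u+\delta_u)\,du+d\bar B_u,\tag{5}$$
where $\bar B$ is a Brownian motion with $\bar B_{u_0}=0$. In these coordinates,
$$\mathcal E_t=\int_{1/t}^\infty\langle\delta_u,\varphi(uA_u)\delta_u\rangle\,du,\qquad Y_{1/u}-r_{1/u}=\frac1u\Big(c_{u_0}+\int_{u_0}^ua_{u'}\,du'+\bar B_u\Big).\tag{6}$$
So if $a_u$ converges, $Y_t-r_t$ has the same limit.

Below, a *solution of (5)* may have any starting time $u_0>0$, any initial law, and any progressively measurable $\delta$ with locally bounded paths.

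Let $\mathcal L=\partial_u+a\cdot\nabla+\frac12\Delta$. Since $(\partial_u+\frac12\Delta)Z=0$ and $a=\nabla\log Z$, we have $\mathcal L\,\mu_{u,c}(f)=0$ for bounded $f$. Therefore
$$d\mu_u(f)=\operatorname{Cov}_{\mu_u}(f,x)\cdot(\delta_u\,du+d\bar B_u).\tag{7}$$

**Lemma 1.** *Suppose $\mu_u$ converges weakly almost surely, and $\mathbb E\int_{u_0}^U\langle\delta_u,A_u\delta_u\rangle^{1/2}du=o(U)$. Then the limit is almost surely a point mass.*

### A.2 The exact dynamics

To run the exact dynamics from $(u,c)$, draw $X\sim\mu_{u,c}$ and set
$$C(u')=c+(u'-u)X+W_{u'-u}.$$
Given this path up to $u'$, the law of $X$ is $\mu_{u',C(u')}$.

Let $P_{u,u'}F(c)=\mathbb EF(C(u'))$, where $F$ is smooth and bounded with bounded derivatives. A Gaussian change of measure gives
$$P_{u,u'}F(c)=Z(u,c)^{-1}\,\mathbb E\big[Z(u',c+W_{u'-u})F(c+W_{u'-u})\big],$$
so $\mathcal LP_{u,u'}F=0$. Differentiating the original definition in $c$ and conditioning on $C(u')$ gives
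$$\nabla P_{u,u'}F(c)=\mathbb E\nabla F(C(u'))+\mathbb E\big[(a(u',C(u'))-a(u,c))\,F(C(u'))\big].\tag{8}$$

For $v\in\mathbb R^d$ and $\lambda\ge0$, let
$$m_{u,c}(\lambda;v)=\mathbb E\operatorname{Var}\big(v\cdot X\mid C(u+\lambda)\big).$$
This is nonincreasing in $\lambda$.

We also need a routine consequence of Girsanov's theorem. When $\mu_{\rm prior}=p_T$, we put $\mathbb P^{(T)}=\mathbb P$.

**Lemma 2.** *(a) If $|e(x,t')|\le\eta(t')$ for all $x$ and $t'\in[t_1,t]$, then every measurable set $E$ of paths on $[t_1,t]$ satisfies*
$$\mathbb P^{(t)}(Y\in E)\le\exp\Big(\tfrac12\int_{t_1}^t\eta^2\Big)\,\mathbb P(X\in E)^{1/2}.$$

*(b) If $t\sup_x|e(x,t)|\to0$, then $\operatorname{dist}(Y_t,\mathcal M)\to0$ almost surely. Also, $\mathbb P^{(t)}(\sup_{t'\le t}\operatorname{dist}(Y_{t'},\mathcal M)>r)\to0$ as $t\downarrow0$, for each $r>0$.*

### A.3 Costs

Call a sequence $\kappa_0\ge\kappa_1\ge\dots>0$ *admissible* if $\kappa_0+\sum_{n\ge0}\kappa_n\le1$. With $1/\kappa_{-1}=0$, define
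$$Q_{u,c}(v)=u\sum_{n\ge0}\Big(\frac1{\kappa_n}-\frac1{\kappa_{n-1}}\Big)\,m_{u,c}\big((2^{n-1}-1)_+\,u;\,v\big).$$

A **cost** for a solution of (5) is a progressively measurable, locally integrable process $\ell$ with the following property. For one fixed admissible sequence, at every time there is a splitting $\delta_u=\delta'+\delta''$ such that
$$\ell_u\ge\frac{|\delta'|^2}{2\kappa_0}+\frac32\,Q_{u,c_u}(\delta'').\tag{9}$$
We write $K_u=\int_{u_0}^u\ell$.

**Lemma 3.** *If $I_\varphi<\infty$, then $\ell_u=41\,I_\varphi\langle\delta_u,\varphi(uA_u)\delta_u\rangle$ is a cost.*

**Lemma 4.** *In the setting of Section 5, take $\kappa_n=\frac15(\frac34)^n$. Let $x$ lie in the tube, and let $v$ be normal to $\mathcal M$ at the point nearest to $x$. Then $Q_{u,ux}(v)\le C|v|^2/u$, with $C$ independent of $u,x,v$.*

## Appendix B. Proofs

### B.1 Two propositions

The main step is the following inequality. Its proof uses nested exponential averages of the kind found in the Parisi formula for spin glasses (see [12]). Here the exponents vary with time.

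**Proposition 1.** *Let $\ell$ be a cost for a solution of (5), and let $g:\mathcal M\to\mathbb R$ be measurable with $\sup g-\inf g\le1$. For every $U\ge u_0$ and every bounded stopping time $\tau\ge U$,*
$$\mathbb E\,\mu_\tau(g)\le\mathbb E\log\mu_U(\exp g)+\mathbb E[K_\tau-K_U].$$

*Proof.* By adding a constant, assume $0\le g\le1$. Put $U_j=2^jU$, and choose $N\ge1$ with $\tau\le U_N$.

**Step 1: the exponents.** For $k<N$, $u\in[U_k,U_{k+1}]$ and $n\ge0$, set
$$w_{k+n}(u)=\kappa_0+\sum_{i=0}^{n-1}\kappa_i+\kappa_n\frac{U_{k+1}-u}{U_k}.$$
Then $\kappa_0\le w_k\le w_{k+1}\le\dots\le1$ and $w_{k+n}'=-\kappa_n/U_k$. For $j>k$, the two definitions of $w_j(U_{k+1})$ from adjacent intervals agree.

**Step 2: the potential.** Fix such a $u$ and a point $c$. In Steps 2–4, expectations refer to the exact dynamics from $(u,c)$. Let $C_k=c$, and let $C_j=C(U_j)$ for $k<j\le N$. Write $\mathbb E_j$ for conditioning on $C_k,\dots,C_j$. Put $\bar a_j=\mathbb E_jX$ and $\bar a_{N+1}=X$. Define recursively
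$$V_{N+1}=g(X),\qquad V_j=\frac1{w_j}\log\mathbb E_j\exp(w_jV_{j+1}).$$
For $j\le N$, the variable $V_j$ is a function of $C_j$ with values in $[0,1]$. Let $\Phi(u,c)$ be $V_k$, computed with the exponents $w_j(u)$.

Since $\mathcal M$ is compact, we may differentiate under all these integrals. Thus $\Phi$ is $C^{1,2}$ on each $[U_k,U_{k+1}]\times\mathbb R^d$. By Step 1 it is continuous across the grid points. Jensen's inequality and $w_j\le1$ give
$$\mu_{u,c}(g)\le\Phi(u,c)\le\log\mu_{u,c}(\exp g).\tag{10}$$

**Step 3: derivatives.** Put
$$L_j=\exp\big(w_j(V_{j+1}-V_j)\big),\qquad \Pi_j=L_k\cdots L_{j-1},\qquad\Pi_k=1.$$
Then $\mathbb E_jL_j=1$. For $k<j\le N+1$, summation by parts gives
$$\log\Pi_j=w_{j-1}V_j-w_kV_k-\sum_{k<i<j}(w_i-w_{i-1})V_i\le1.$$
Hence $\Pi_j\le3$.

By (8),
$$\nabla V_j=\mathbb E_j[L_j\nabla V_{j+1}]+w_j^{-1}\,\mathbb E_j[(\bar a_{j+1}-\bar a_j)(L_j-1)].$$
For $j=N$ the same formula holds without the first term, by differentiating $\mu_{U_N,c}$ in $c$. Iterating,
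$$\nabla\Phi=\sum_{j=k}^Nw_j^{-1}\,\mathbb E\big[\Pi_j(\bar a_{j+1}-\bar a_j)(L_j-1)\big].$$

Similarly, $\partial_{w_j}V_j=w_j^{-2}\mathbb E_j[L_j\log L_j]$, and $\partial_{w_j}V_i=\mathbb E_i[L_i\,\partial_{w_j}V_{i+1}]$ for $i<j$. Therefore
$$G_j:=\partial_{w_j}V_k=w_j^{-2}\,\mathbb E\big[\Pi_j(L_j\log L_j-L_j+1)\big]\ge0 .$$

Taylor's formula gives $L\log L-L+1\ge(L-1)^2/(2\max(1,L))$. Also, $\Pi_j\max(1,L_j)=\max(\Pi_j,\Pi_{j+1})\le3$. For $v\in\mathbb R^d$, let $b_j=\mathbb E(v\cdot(\bar a_{j+1}-\bar a_j))^2$. Cauchy–Schwarz and then Young's inequality yield
$$|v\cdot\nabla\Phi|\le\sum_{j=k}^N\sqrt{6G_jb_j}\le\sum_{n=0}^{N-k}\frac{\kappa_n}{U_k}G_{k+n}+\frac32\,U_k\sum_{n=0}^{N-k}\frac{b_{k+n}}{\kappa_n}.$$

By orthogonality of martingale increments,
$$\sum_{j=k+n}^Nb_j=m_{u,c}\big((U_{k+n}-u)_+;v\big)\le m_{u,c}\big((2^{n-1}-1)_+u;v\big).$$
Summing by parts and using $U_k\le u$, we obtain
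$$|v\cdot\nabla\Phi|\le\sum_{n=0}^{N-k}\frac{\kappa_n}{U_k}G_{k+n}+\frac32\,Q_{u,c}(v).\tag{11}$$

**Step 4: the drift.** With the exponents frozen, $\mathcal L\exp(w_kV_k)=0$. Including their time dependence gives
$$\mathcal L\Phi=-\frac{w_k}2|\nabla\Phi|^2-\sum_{n=0}^{N-k}\frac{\kappa_n}{U_k}G_{k+n}.$$
Apply (11) to $\delta''$, and use $\delta'\cdot\nabla\Phi\le\frac{\kappa_0}2|\nabla\Phi|^2+\frac{|\delta'|^2}{2\kappa_0}$. By (9), along the solution of (5),
$$\mathcal L\Phi+\delta_u\cdot\nabla\Phi\le\ell_u .$$

We now return to expectations over that solution. Since $\Phi$ is bounded, Itô's formula and localization give
$$\mathbb E\Phi(\tau,c_\tau)\le\mathbb E\Phi(U,c_U)+\mathbb E[K_\tau-K_U].$$
The claim follows from (10). ∎

The error in a direction $v$ matters at the later scales where $v\cdot X$ is revealed, and $b_j$ measures how much is revealed at scale $j$. Lowering the exponent $w_j$ over time pays for this effect. The exponents have a bounded total range, and this constraint leads to the condition $I_\varphi<\infty$.

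**Proposition 2.** *Let $\ell$ be any cost for the sampler. Then statements (i)–(iii) of Theorem 1 hold with $\mathcal E_t$ replaced by $K_\infty-K_{1/t}$, and with $2\sqrt{\mathbb EK_\infty}$ as the last term in (ii).*

*Proof.* Steps 1–3 apply to any solution of (5) with a cost satisfying $\mathbb EK_\infty<\infty$.

**Step 1: Hellinger distance.** Let $\nu_u=\mathbb E\mu_u$, so that $\nu_u\ll\mu$. For $u<u'$, put
$$h=\frac{d(\nu_{u'}-\nu_u)}{d(\nu_{u'}+\nu_u)}\in[-1,1],\qquad \Gamma=\int h^2\,d(\nu_{u'}+\nu_u)\ge d_H(\nu_u,\nu_{u'})^2.$$
For $|g|\le1$ we have $\log\mu_u(\exp g)\le\mu_u(g)+\mu_u(g^2)$. Proposition 1 with $g=h/2$ thus gives $\Gamma/2\le\Gamma/4+\mathbb E[K_{u'}-K_u]$. Hence
$$d_H(\nu_u,\nu_{u'})^2\le4\,\mathbb E[K_{u'}-K_u].$$
So $\nu_u$ converges in total variation to some $\nu\ll\mu$, and
$$d_H(\nu,\nu_{u_0})\le2\sqrt{\mathbb EK_\infty}.\tag{12}$$

**Step 2: almost sure convergence.** We use the stopping argument of [13]. Let $g$ be continuous with values in $[0,1]$, and put $g_u=\mu_u(g)$. Proposition 1, applied to $\pm\theta g$ with $0<\theta\le1$, gives
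$$|\mathbb Eg_\tau-\mathbb Eg_U|\le\theta+\theta^{-1}\,\mathbb E[K_\infty-K_U].$$
So the left side tends to zero as $U\to\infty$, uniformly over bounded stopping times $\tau\ge U$.

Let $\xi$ be either $\limsup g_u$ or $\liminf g_u$, and put $\xi_U=\mathbb E[\xi\mid\mathcal F_U]$. The time $\tau=\inf\{u\ge U:|g_u-\xi_U|\le2\varepsilon\}$ is finite on $\{|\xi-\xi_U|<\varepsilon\}$. Therefore
$$\limsup_{n\to\infty}|\mathbb Eg_{\tau\wedge n}-\mathbb E\xi|\le3\varepsilon+\mathbb P(|\xi-\xi_U|\ge\varepsilon).$$
Since $\xi_U\to\xi$, it follows that $\mathbb Eg_U\to\mathbb E\xi$. Both choices of $\xi$ thus have the same expectation, so $g_u$ converges almost surely. Using a countable dense family of functions $g$, we see that $\mu_u$ converges weakly almost surely.

**Step 3: the limit is a point.** The first term of $Q$ gives $Q_{u,c}(v)\ge u_0\langle v,A(u,c)v\rangle$. Since $A$ is bounded, (9) implies $\langle\delta_u,A_u\delta_u\rangle\le C\ell_u$. By Cauchy–Schwarz, the expected integral in Lemma 1 is $O(\sqrt U)$. Hence $\mu_u$ converges to the point mass at some $Y_*\in\mathcal M$. Then $a_u\to Y_*$, and $Y_*$ has law $\nu$.

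For the sampler, $\nu_{u_0}$ and $\mu$ are the images of $\mu_{\rm prior}$ and $p_T$ under the kernel $y\mapsto\mu_{u_0,u_0y}$. Data processing and (12) prove (ii).

**Step 4: stopping.** Given $\varepsilon>0$, set $\delta$ and $\ell$ to zero once $K$ reaches $\varepsilon$. Continue (5) with the same Brownian motion, which is possible because $a(u,\cdot)$ is uniformly Lipschitz. The new solution has total cost at most $\varepsilon$, and agrees with the old one on $\{K_\infty<\varepsilon\}$. Applying Steps 1–3 with $\varepsilon=1,2,\dots$, together with (6), proves (i).

For (iii), suppose $\nu(E)=0$. Then $\mathbb P^{(t)}(Y_*\in E)=0$. Perform the same stopping under $\mathbb P^{(t)}$, counting cost from time $1/t$. The averaged posterior at that time is exactly $\mu$. So (12) gives
$$\mu(E)\le\mathbb P^{(t)}(K_\infty-K_{1/t}\ge\varepsilon)+2\sqrt\varepsilon .$$
Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ shows that $\mu(E)=0$. ∎

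### B.2 Proofs of the theorems

#### Theorem 1

Apply Proposition 2 to the cost in Lemma 3. By (6), $K_\infty-K_{1/t}=41I_\varphi\mathcal E_t$, and $2\sqrt{41}<13$. ∎

#### Theorem 2

**The measure.** Let $\mu$ be the law of $\sum_{k\ge1}\sigma_k\epsilon_k$, where the $\epsilon_k$ are independent uniform signs, $\sigma_0=1$ and $0<\sigma_k\le\sigma_{k-1}/100$. It has no atoms, and its support has diameter less than $1$. The signs are continuous functions on $\mathcal M$.

Let $\mathcal Z_k$ be the set of sums $\sum_{i<k}\sigma_i\epsilon_i$. Its points are at least $2\sigma_{k-1}$ apart. Each $z\in\mathcal Z_k$ is the center of a cluster of mass $2^{1-k}$, which lies within $2\sigma_k$ of $z$.

**The error.** For parameters $M_k\ge1$ and $j_k\in(0,1)$, let
$$\iota_k=\int_{j_k}^1\frac{dj}{\varphi(j)},\qquad\mathcal W_k=[u_k^-,u_k^+]=[j_k\sigma_k^{-2},\sigma_k^{-2}].$$
Take a smooth $\chi_k:\mathbb R\to[0,1]$ that equals $1$ within distance $\sigma_{k-1}/8$ of $\mathcal Z_k$ and vanishes beyond distance $\sigma_{k-1}/4$. Set
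$$t\,e(x,t)=\frac{M_k\sigma_k\,\chi_k(x)}{\iota_k\,\varphi(u\sigma_k^2)}\qquad\text{for }u=1/t\in\mathcal W_k,$$
and $e=0$ outside these windows. Writing $\bar\delta(u)=t\sup_x|e(x,t)|$, we have
$$\int_{\mathcal W_k}\bar\delta\,du=\frac{M_k}{\sigma_k},\qquad h_k:=\int_{\mathcal W_k}\bar\delta^2du=\frac{M_k^2}{\iota_k^2}\int_{j_k}^1\frac{dj}{\varphi(j)^2}.$$
In particular, $h_k$ does not depend on the scales $\sigma_i$.

If $u\in\mathcal W_k$ and $|x-z|\le\sigma_{k-1}/4$ with $z\in\mathcal Z_k$, comparing Gaussian factors shows that $\mu_{u,ux}$ gives mass at most
$$\beta_k=2^k\exp(-j_k\sigma_{k-1}^2/\sigma_k^2)$$
to the complement of the cluster of $z$.

**The parameters.** Let $\xi$ be standard normal. Inductively in $k$, make the following choices.

1. Take $M_k$ so large that
$$\exp\Big(\tfrac12\sum_{i<k}h_i\Big)\mathbb P\big(2+|\xi|>\tfrac{M_k}4\big)^{1/2}+\mathbb P\big(|\xi|>\tfrac{M_k}4\big)+\exp\big(3-\tfrac{M_k}2\big)\le2^{-k-1}.$$
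2. Take $j_k$ so small that $5M_k^2/\iota_k\le\gamma2^{-k}$. This is possible because $I_\varphi=\infty$.
3. Take $\sigma_k$ so small that $u_k^->\sigma_{k-1}^{-2}$, $\beta_k\le\sigma_k^2$, $M_k\sigma_k\le2^{-k}$, $\bar\delta\le1/k$ on $\mathcal W_k$, and
$$\beta_k+\exp\Big(\tfrac12\sum_{i\le k}h_i\Big)\mathbb P\Big(2\sigma_k+\sup_{t\le\sigma_k^2/j_k}|W_t|>\frac{\sigma_{k-1}}8\Big)^{1/2}\le2^{-k-1}.$$

The windows are disjoint. The error is bounded away from $t=0$, so Assumption 1 holds.

Where the error acts in $\mathcal W_k$, we have $A\le4\sigma_k^2+\beta_k\le5\sigma_k^2$. Concavity gives $\varphi(uA)\le5\varphi(u\sigma_k^2)$. This window therefore contributes at most $5M_k^2/\iota_k$ to the integral in (3). So (3) holds with integral at most $\gamma$.

**One window fixes one sign.** Consider three events:

- for a single $z\in\mathcal Z_k$, we have $|Y_{1/u}-z|\le\sigma_{k-1}/8$ throughout $\mathcal W_k$;
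- $\sigma_ku_k^-\operatorname{dist}(Y_{1/u_k^-},\mathcal Z_k)\le M_k/4$;
- $\sigma_k|\bar B_{u_k^+}-\bar B_{u_k^-}|\le M_k/4$.

For the forward process, the quantity in the second event is at most $2+|\xi|$ for a standard normal $\xi$. By Lemma 2(a), the failure probabilities are bounded by the corresponding terms in choices 1 and 3.

When all three events hold, $\chi_k=1$ and $|a_u-z|\le3\sigma_k$ throughout the window. Integrating (5) gives
$$y:=\sigma_k(c_{u_k^+}-u_k^+z)\ge M_k-\tfrac{M_k}4-\tfrac{M_k}4-3>0.$$
In the coordinate $\zeta=(x-z)/\sigma_k$, the posterior at time $u_k^+$ has density proportional to $\exp(y\zeta-\zeta^2/2)$ with respect to $\mu$. The cluster is symmetric, and $\zeta\ge1/2$ on its half with $\epsilon_k=1$. Hence $\mu_{u_k^+}(\epsilon_k=-1)\le\beta_k+\exp(-y)$. Adding the failure probabilities,
$$\mathbb E\,\mu_{u_k^+}(\epsilon_k=-1)\le2^{-k}.$$

**Later windows preserve it.** Let $E\subset\mathcal M$ depend only on $\epsilon_1,\dots,\epsilon_k$. For $l>k$, its indicator is constant on each cluster centered in $\mathcal Z_l$. By (7), the total absolute drift of $\mu_u(E)$ after time $u_k^+$ is at most
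$$\sum_{l>k}\beta_lM_l/\sigma_l\le2^{-k}.$$
The martingale part is then bounded, so $\mu_u(E)$ converges almost surely. Thus $\mu_u$ converges weakly almost surely.

Since $\bar\delta\to0$, Lemma 1 and (6) show that the limit is a point mass at some $Y_*$, and that $Y_t\to Y_*$. The two bounds above give $\mathbb P(\epsilon_k(Y_*)=-1)\le2^{1-k}$. By Borel–Cantelli, $Y_*$ has only finitely many negative signs. There are countably many such points. ∎

#### Theorem 3(i)

Use the sequence from Lemma 4. In the tube, let $\delta'$ and $\delta''$ be the tangential and normal parts of $\delta_u$. Outside it, let $\delta'=\delta_u$ and $\delta''=0$. By Lemma 4,
$$\ell_u=C\big(|\delta'|^2+|\delta''|^2/u\big)$$
is a cost. If the trajectory stays in the tube below level $t$, then
$$K_\infty-K_{1/t}\le C\int_0^t\big(\eta_\parallel(t')^2+t'\eta_\perp(t')^2\big)\,dt'.$$
By (4) and Lemma 2(b), $K_\infty<\infty$ almost surely, and $K_\infty-K_{1/t}\to0$ in $\mathbb P^{(t)}$-probability. Also $r_t\to0$. Proposition 2 now gives the claim. ∎

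#### Theorem 3(ii)

The construction is modeled on Riesz products [14]. The threshold is analogous to the square Dini condition for elliptic measure [15].

**The errors.** Write $c_u=R_u(\cos\theta_u,\sin\theta_u)$. The posterior is a von Mises law, so $a(u,c)=b(R)\,c/R$. Laplace's method gives $b(R)=1+O(1/R)$. In polar coordinates, (5) reads
$$dR=\Big(b(R)+\frac1{2R}+\delta^r\Big)du+d\bar B^r,\qquad d\theta=\frac{\delta^\theta du+d\bar B^\theta}{R}.$$

For an integer $\Lambda\ge4$ to be chosen and $k\ge1$, put
$$N_k=\Lambda^k,\qquad\alpha_k=\omega(N_k^{-2}),\qquad\mathcal W_k=[N_k^2/9,N_k^2].$$
Then $\alpha_k\to0$. By monotonicity of $\omega$, we also have $\Sigma_n:=\sum_{k\le n}\alpha_k^2\to\infty$. On $\mathcal W_k$, take
$$(\delta^r,\delta^\theta)=(\alpha_k\cos N_k\theta,\ 0)\qquad\text{or}\qquad(\delta^r,\delta^\theta)=(0,\ -\alpha_ku^{-1/2}\sin N_k\theta).$$
Set the error to zero outside the windows and at the origin. These are a normal and a tangential error of the required sizes, and both satisfy Assumption 1.

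Lemma 2(b) gives $R_u/u\to1$. Hence $\int^\infty R^{-2}du$ and $\int^\infty|\delta^\theta|R^{-1}du$ are finite. So $\theta_u$ converges to some $\theta_\infty$, and $Y_t$ converges to a point of the circle.

**A test function.** We will separate the law of $\theta_\infty$ from the uniform law using
$$S_n(\theta)=\sum_{l\le n}\alpha_l\cos N_l\theta .$$
Work on the event $\Omega_U=\{u/2\le R_u\le2u\text{ for all }u\ge U\}$, and stop stochastic integrals when these bounds first fail. The constants $C,c_1,c_2$ below are independent of $\Lambda$, $n$ and $U$. The notation $o_P$ refers to $n\to\infty$.

Let
$$z_l=\frac{N_l^2}{2R},\qquad f_l=\exp(-z_l)\cos N_l\theta,\qquad F_n=\sum_{l\le n}\alpha_lf_l .$$
Since $\partial_Rf_l+\frac1{2R^2}\partial_\theta^2f_l=0$, we have $|\mathcal Lf_l|\le CR^{-2}(z_l+z_l^2)\exp(-z_l)$. Summing over the geometric sequence $z_l$ gives $|\mathcal LF_n|\le Cu^{-2}$.

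Put $g_l(u)=\min(N_l/\sqrt u,\sqrt u/N_l)$. Then
$$|\nabla f_l|\le Cu^{-1/2}g_l,\qquad\sum_lg_l\le C,\qquad\int g_l\,\frac{du}u\le4.$$
Cauchy–Schwarz yields $\int_U^\infty|\nabla F_n|^2du\le C\Sigma_n$. Moreover, $F_n(c_U)$ is bounded in $n$, and $F_n(c_u)\to S_n(\theta_\infty)$ as $u\to\infty$. By Itô's formula,
$$S_n(\theta_\infty)=\int_U^\infty\delta\cdot\nabla F_n\,du+o_P(\Sigma_n).\tag{13}$$

**The drift term.** On $\mathcal W_k$, the product $\delta\cdot\nabla f_l$ equals, in the two cases,
$$\alpha_k\cos(N_k\theta)\cos(N_l\theta)\frac{z_l\exp(-z_l)}R\qquad\text{or}\qquad\alpha_k\sin(N_k\theta)\sin(N_l\theta)\frac{N_l\exp(-z_l)}{R\sqrt u}.$$
Both have absolute value at most $C\alpha_k\Lambda^{-|k-l|}/u$. So the terms with $k\ne l$ contribute at most $C(\Sigma_n+1)/\Lambda$ in absolute value to (13).

For $l=k$ we have $z_k\in[1/4,9]$. With $q=\cos^2$ or $q=\sin^2$, respectively, it follows that
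$$\delta\cdot\nabla f_k\ge c_1\alpha_k\,q(N_k\theta)\,N_k^2/R^2,\qquad c_1>0.$$
In both cases $q''=2-4q$. For windows in $[U,\infty)$ we have $2\le\int_{\mathcal W_k}N_k^2R^{-2}du\le32$. Itô's formula for $q(N_k\theta)\in[0,1]$ therefore gives
$$2\int_{\mathcal W_k}q(N_k\theta)\frac{N_k^2}{R^2}\,du\ge1-C\alpha_k+\xi_k,$$
where the $\xi_k$ are martingale differences with bounded variances.

Now $\sum_{k\le n}\alpha_k^2\xi_k=o_P(\Sigma_n)$ and $\sum_{k\le n}\alpha_k^3=o(\Sigma_n)$. So the terms with $k=l$ contribute at least $c_1\Sigma_n/2-o_P(\Sigma_n)$ to (13).

**Singularity.** Fix $\Lambda$ large enough, and put $c_2=c_1/4$. Since $\mathbb P(\Omega_U)\to1$ as $U\to\infty$, we obtain
$$\mathbb P\big(S_n(\theta_\infty)\ge c_2\Sigma_n\big)\to1 .$$
Under $\mu$, the function $S_n$ has mean $0$ and variance $\Sigma_n/2$, so $\mu(S_n\ge c_2\Sigma_n)\to0$. The two laws are at total variation distance $1$, and are therefore mutually singular. ∎

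### B.3 Proofs of the lemmas

**Lemma 1.** Apply (7) to $x$ and $|x|^2$. This gives
$$d\operatorname{tr}A_u=-\|A_u\|_{\rm HS}^2\,du+\operatorname{Cov}_{\mu_u}(|x-a_u|^2,x)\cdot(\delta_u\,du+d\bar B_u).$$
The covariance is bounded, so taking expectations and using Cauchy–Schwarz yields
$$\mathbb E\int_{u_0}^U\|A_u\|^2_{\rm HS}\,du\le(\operatorname{diam}\mathcal M)^2\Big(1+\mathbb E\int_{u_0}^U\langle\delta_u,A_u\delta_u\rangle^{1/2}du\Big)=o(U).$$
The bounded process $A_u$ converges to the covariance of the limit measure. That covariance must therefore vanish almost surely. ∎

**Lemma 2.** The exact reverse SDE started from $p_t$ has the law of the forward process read backwards. The Girsanov density of the restarted sampler with respect to it has second moment at most $\exp(\int\eta^2)$. Cauchy–Schwarz gives (a).

For (b), take $t$ so small that $|e(x,t')|^2\le r^2/(8d\,t'^2)$ for $t'\le t$, and let $t_i=2^{-i}t$. The forward process leaves the $r$-neighborhood of $\mathcal M$ during $[t_{i+1},t_i]$ with probability at most $2d\exp(-r^2/(2d\,t_i))$. By (a), the sampler does so with $\mathbb P^{(t)}$-probability at most
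$$\sqrt{2d}\,\exp\big(-r^2/(8d\,t_i)\big).$$
The sum over $i$ is finite and tends to $0$ with $t$. Borel–Cantelli and $\mathbb P^{(t)}\sim\mathbb P$ give the almost sure statement. ∎

**Lemma 3.** Write $I=I_\varphi\ge1$ and $\alpha_i=2^{-i}/\varphi(2^{-i})$. By concavity, $\varphi(j)/j$ is nonincreasing, so $\alpha_i$ is nonincreasing in $i$. Also $\alpha_0=1$ and $\sum_i\alpha_i\le2I$. Define
$$\kappa_n=\frac1{9I}\max_{0\le i\le n}(3/4)^{n-i}\alpha_i .$$
Then $\frac34\kappa_{n-1}\le\kappa_n\le\kappa_{n-1}$ for $n\ge1$, and $\kappa_0+\sum_n\kappa_n\le(1+8I)/(9I)\le1$. So $\kappa$ is admissible.

Let $J=uA$. Split $\delta=\delta'+\delta''$, where $\delta''$ is the projection onto the eigenspaces of $J$ with eigenvalues at most $1$. Then
$$\frac{|\delta'|^2}{2\kappa_0}=\frac92\,I\,\langle\delta',\varphi(J)\delta'\rangle.$$

Comparison with the best affine estimator gives $m_{u,c}(\lambda;v)\le\langle v,A(\mathrm{Id}+\lambda A)^{-1}v\rangle$. Hence $Q_{u,c}(\delta'')\le\langle\delta'',\psi(J)\delta''\rangle$, where
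$$\psi(j)=\sum_{n\ge0}\Big(\frac1{\kappa_n}-\frac1{\kappa_{n-1}}\Big)\frac{j}{1+(2^{n-1}-1)_+\,j}.$$

We have $\psi(0)=0$. For $j\in(2^{-i-1},2^{-i}]$ with $i\ge0$, the last fraction is at most $\min(j,2^{1-n})$. The terms with $n\le i$ sum to at most $j/\kappa_i$. The remaining terms sum to at most
$$\frac1{3\kappa_i}\sum_{n>i}(4/3)^{n-1-i}\,2^{1-n}=\frac{2^{-i}}{\kappa_i}\le\frac{2j}{\kappa_i}.$$
Thus $\psi(j)\le27Ij/\alpha_i\le27I\varphi(j)$ on $(0,1]$. Since $\frac32\cdot27<41$, inequality (9) holds. ∎

**Lemma 4.** Let $\mathsf P_z$ be the orthogonal projection onto $T_z\mathcal M$. The map $z\mapsto\mathsf P_z$ is Lipschitz. Federer's inequality [16, Theorem 4.18] states that
$$|(\mathrm{Id}-\mathsf P_z)(z'-z)|\le|z'-z|^2/(2\rho)\qquad(z,z'\in\mathcal M).\tag{14}$$

Let $y$ be the point of $\mathcal M$ nearest to $x$. Since $x-y$ is normal at $y$ and $|x-y|\le\rho/2$, inequality (14) gives
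$$\tfrac12|z-y|^2\le|x-z|^2-|x-y|^2\le\tfrac32|z-y|^2\qquad(z\in\mathcal M).$$
For $X\sim\mu_{u,ux}$, it follows that
$$\mathbb E|X-y|^4\le\frac{\int|z-y|^4\exp(-u|z-y|^2/4)\,\mu(dz)}{\exp(-3/4)\,\mu(B(y,u^{-1/2}))}\le Cu^{-2}.$$
The last step sums over dyadic annuli and uses the doubling property.

Since $\mathsf P_yv=0$, we can write
$$v\cdot(z-z')=v\cdot(\mathsf P_z-\mathsf P_y)(z-z')+v\cdot(\mathrm{Id}-\mathsf P_z)(z-z').$$
The Lipschitz bound and (14) give
$$|v\cdot(z-z')|\le C|v|\,\big(|z-y|+|z'-y|\big)\,|z-z'|.\tag{15}$$

Let $X'$ be a conditionally independent copy of $X$ given $C(u+\lambda)$. For $\lambda>0$, this observation is equivalent to $O=X+\lambda^{-1/2}\xi$, with $\xi$ standard Gaussian. The pairs $(X,O)$ and $(X',O)$ have the same law. Comparing $X$ and $X'$ with $y$, or with $O$, shows that
$$\mathbb E|X-X'|^4\le C\min(u^{-2},\lambda^{-2}).$$
By (15) and Cauchy–Schwarz,
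$$m_{u,ux}(\lambda;v)=\tfrac12\,\mathbb E\big(v\cdot(X-X')\big)^2\le C|v|^2u^{-1}\min(u^{-1},\lambda^{-1}).$$
The $n$-th term of $Q_{u,ux}(v)$ is therefore at most $C(2/3)^n|v|^2/u$. Summing over $n$ proves the lemma. ∎
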